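\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\bdeg}{bdeg}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The price of boundedness in QSVT:\\ sharp degree bounds near unit normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum singular value transformation (QSVT) applies only polynomials that are bounded on all of $[-1,1]$. Tang and Tian \cite{TT23} showed that this requirement can square the degree needed to approximate $e^{\beta x}$ on a subinterval. We determine how far their separation can be pushed when the normalization is close to one. Suppose a real function with $|f|\le1$ is to be approximated within $\eps$ on a finite union of intervals, by a polynomial bounded by $1+\eta$ on $[-1,1]$.
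First, if $f$ is analytic on these intervals and reaches $\pm1$ with nonzero slope at an endpoint inside $(-1,1)$, we prove that the least degree is $(1+o(1))L\,\Psi(\eps,\eta)$ as $\eps$ and $\eta$ tend to zero at any relative rate. Here $L$ is the largest such slope in the variable $\arccos x$, and $\Psi$ is an explicit function independent of $f$. For example, $\Psi(\eps,0)\sim c_*/(\eps\log\frac1\eps)$ with $c_*\approx0.418$.
Second, in the same limit, we show that making a degree-$n$ polynomial on a fixed interval $S$ bounded costs degree $(1+o(1))C_Sn^2\Psi(\eps,\eta)$ in the worst case, with $C_S$ explicit.
In this regime we also obtain the quantum query complexity, with its leading constant, of block-encoded matrix inversion and uniform amplification with additive error.
\end{abstract}

\tableofcontents

\section{Introduction}

A QSVT algorithm \cite{GSLW19} starts from a polynomial with two properties. It is close to a target function $f$ on a set $S$ containing the singular values of the input, and it is bounded on the whole of $[-1,1]$. If $|f|\le1$ and the polynomial is bounded by $1+\eta$, the algorithm block encodes an approximation to $f/(1+\eta)$. We call $\eta$ the \emph{headroom}. Small headroom matters when block encodings are composed, since their normalizations multiply.

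Tang and Tian \cite{TT23} studied the cost of boundedness from both sides. They constructed bounded approximations by multiplying a Chebyshev truncation with a threshold function, and they derived degree lower bounds from Bernstein's inequality. For $e^{\beta x}$ on $[-1,0]$ and error $0.1$, degree $O(\sqrt\beta)$ suffices without further constraints, while requiring $|q|\le1$ on $[0,\delta]$ forces degree $\Omega(\beta\sqrt\delta)$ \cite[Corollary 29]{TT23}. Our aim is to find out how this separation depends on the error and the headroom, and whether another function gives a larger one.

\subsection{Our contributions}

\paragraph{A sharp degree bound near unit normalization.} Up to a constant, the lower bound of \cite{TT23} is the slope $L$ of $f$ in the variable $\arccos x$. Theorem~\ref{thm:main} treats analytic functions that reach $\pm1$ with nonzero slope at an endpoint of $S$ inside $(-1,1)$. It shows that the optimal degree is the largest such slope times an explicit function $\Psi(\eps,\eta)$, up to a factor $1+o(1)$ as $\eps+\eta\to0$. The order of magnitude is
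\[
\Psi(\eps,\eta)\eqsim\frac{\log^2(2+\eta/\eps)}{(\eps+\eta)\log(1/\eps)}.
\]
In the setting of \cite[Corollary 29]{TT23}, with $0.1$ replaced by $\eps\to0$, the optimal degree is
\[
(c_*+o(1))\frac{\beta\sqrt\delta}{\eps\log(1/\eps)},\qquad
c_*\defeq\frac\pi8\max_{v\ge0}\frac{v^2}{\cosh v}\approx0.418,
\]
uniformly over $\frac1\beta\le\delta\le1$. The same function $\Psi$ gives the optimal query counts for inversion and uniform amplification (Corollary~\ref{cor:powers} and Remark~\ref{rem:queries}). Earlier results determine such costs up to constant factors, or at fixed headroom; we compare with them in Remark~\ref{rem:prior}.

\paragraph{The largest separation on an interval.} In Section~\ref{ssec:gap}, we fix an interval $S$ and find the worst case over all degree-$n$ polynomials bounded by one on $S$. As $\eps+\eta\to0$, it is $(1+o(1))C_Sn^2\Psi(\eps,\eta)$ uniformly in $n$, and a Chebyshev polynomial attains this asymptotic value. So at small fixed error, and up to a factor of three in that error, the quadratic separation of \cite{TT23} is the largest possible on a fixed interval.

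Our lemmas also have two consequences at fixed headroom, which we record in Section~\ref{ssec:fixed}. One removes the extra logarithm from \cite[Theorem 21]{TT23}. The other gives the right order in \cite[Corollary 23]{TT23} for large $\beta$ and small $\eps$.

\subsection{Notation}

Logarithms are natural, $\imath\defeq\sqrt{-1}$, and $\sinc x\defeq\frac{\sin x}{x}$. We use $\norm{f}_S$ for the supremum of $|f|$ on $S$. The relation $a\eqsim b$ means equality up to universal constant factors, and $a\sim b$ means $a/b\to1$. The Bernstein ellipse is $E_\rho\defeq\{\frac12(z+z^{-1}):|z|=\rho\}$. For $0<\alpha\le1$, the interior of $E_{1+\alpha}$ contains the open $\frac{\alpha^2}4$-neighborhood of $[-1,1]$. Throughout, $\eps>0$, $\eta\ge0$, and
\[
k\defeq\log\tfrac1\eps,\qquad \tau\defeq\eps+\eta.
\]

\section{Bounded approximation near unit normalization}

\subsection{Bounded degree and the tradeoff function}

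Let $S\subsetneq[-1,1]$ be a nonempty finite union of closed intervals of positive length. An \emph{edge} of $S$ is a boundary point of $S$ that lies in $(-1,1)$.

\begin{definition}[Bounded degree]
For $f:S\to[-1,1]$, let $\bdeg_{\eps,\eta}(f)$ be the least degree of a real polynomial $q$ with $\norm{q-f}_S\le\eps$ and $\norm{q}_{[-1,1]}\le1+\eta$.
\end{definition}

Complex coefficients would not help, since we can take real parts.

\begin{definition}[Tradeoff function]
For $s\in[0,1]$ and $m>0$, let
\[
w(s)\defeq\frac4\pi\int_0^s\sqrt{1-y^2}\,dy,\qquad
\mu_m\defeq\min_{0<s\le1}\frac{\eta+\eps\cosh(m\,w(s))}{s^2}.
\]
We write $\mu\defeq\mu_k$ and define $\displaystyle\Psi(\eps,\eta)\defeq\frac{2k}{\pi\mu}$.
\end{definition}

The function $w$ is increasing and concave with $w(1)=1$, so $s\le w(s)\le\frac4\pi s$. For $\gamma\in(0,1)$, the ratio $w(\gamma s)/w(s)$ is continuous, is less than one on $(0,1]$, and tends to $\gamma$ as $s\to0$. Hence there is $c_\gamma>0$ such that
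\begin{equation}\label{eq:shrink}
w(\gamma s)\le(1-c_\gamma)\,w(s)\quad\text{for all }s\in[0,1].
\end{equation}
The next lemma evaluates $\Psi$. Its proof is in Appendix~\ref{app:psi}.

\begin{lemma}\label{lem:psi}
Let $\tau\le1/e$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\Psi\eqsim\frac{\log^2(e\tau/\eps)}{\tau k}$ and $\mu=O(\tau\log^2\frac1\tau)$.
\item If $\eps\to0$ and $\eta/\eps\to t\in[0,\infty)$, then $\displaystyle\Psi\sim\frac{\pi}{8\eps k}\max_{v\ge0}\frac{v^2}{t+\cosh v}$.
\item If $\eta/\eps\to\infty$, then $\displaystyle\Psi\sim\frac{2k}{\pi\eta}\,s_*^2$, where $s_*$ solves $w(s_*)=\frac1k\log\frac\eta\eps$.
\end{enumerate}
\end{lemma}

At the two ends of the range, $\Psi\sim\frac{c_*}{\eps\log(1/\eps)}$ when $\eta=0$, and $\Psi\sim\frac{2}{\pi\eta}\log\frac1\eps$ when $\eta=\eps^{o(1)}$.

\subsection{The sharp degree bound and how to apply it}

We measure lengths and slopes in the angle $\theta$, where $x=\cos\theta$.

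\begin{definition}[Regularity and slope]\label{def:regular}
Given $f:S\to[-1,1]$, let $\Sigma\defeq\{\theta\in\R:\cos\theta\in S\}$ and $F(\theta)\defeq f(\cos\theta)$. We call $f$ \emph{$(r,K)$-regular} if
\begin{enumerate}[label=\textup{(\roman*)}]
\item every component of $\Sigma$ and of $\R\setminus\Sigma$ has length at least $r$, and
\item the restriction of $F$ to each component of $\Sigma$ extends analytically to the open complex $r$-neighborhood of that component, with modulus at most $K$.
\end{enumerate}
The \emph{slope} of $f$ at an edge $a$ is $L_a\defeq\sqrt{1-a^2}\,|f'(a)|$.
\end{definition}

\begin{theorem}\label{thm:main}
For every $K\ge2$ and $\xi\in(0,1)$ there is $\tau_0>0$ such that the following holds. Let $f:S\to[-1,1]$ be $(r,K)$-regular, let $L\ge\frac1{Kr}$, and let $\eps+\eta\le\tau_0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If some edge $a$ has $|f(a)|=1$ and $L_a\ge L$, then
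\[\bdeg_{\eps,\eta}(f)\ge(1-\xi)\,L\,\Psi(\eps,\eta).\]
This remains true if the bound $|q|\le1+\eta$ is imposed only on $[-1,1]\setminus S$.
\item If every edge $a$ with $|f(a)|>1-\frac1K$ has $L_a\le L$, then
\[\bdeg_{\eps,\eta}(f)\le(1+\xi)\,L\,\Psi(\eps,\eta).\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Section~\ref{sec:proof}. It has three steps.
\begin{enumerate}
\item At angular distance $x$ beyond the edge, the continuation of $F$ is about $1+Lx$. The error of a bounded approximation must therefore grow from $\eps$ on $\Sigma$ to about $Lx-\eta$ at $x$.
\item For degree $d$, put $H=\frac{2k}{\pi d}$. The maximum principle shows that the error at $x=Hs^2$ is at most about $\eps\cosh(k\,w(s))$. This forces $LH\le(1+o(1))\mu$, which is the lower bound.
\item A parabolic cylinder function grows at this rate. We cut $F$ off with a wide threshold, which has low degree but overshoots $1+\eta$, and we use the parabolic cylinder function to cancel the overshoot.\qedhere
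\end{enumerate}
\end{proof}

In particular, fix $f:S\to[-1,1]$ analytic in a neighborhood of $S$, and suppose $L\defeq\max\{L_a:|f(a)|=1\}$ exists and is positive. Both parts apply for some $r$ and $K$, so $\bdeg_{\eps,\eta}(f)\sim L\,\Psi(\eps,\eta)$ as $\eps+\eta\to0$. Because $\tau_0$ depends only on $K$ and $\xi$, the theorem also covers families whose parameters grow arbitrarily fast.

\begin{remark}\label{rem:prior}
Part (a) strengthens the Bernstein bound of \cite[Proposition 28]{TT23} by the factor $\Psi$ at an edge where $|f|=1$. For comparison with part (b), the thresholding methods of \cite[Corollary 66]{GSLW19} and \cite[Theorem 21]{TT23} avoid overshoot by cutting off within distance about $\tau/L$. Their degree bounds are then of order at least $\frac L\tau\log\frac1\eps$, which exceeds the optimum by a factor of order $\log^2\frac1\eps$ when $\eta=O(\eps)$.

Two recent works are closest to ours. An appendix of \cite{MQSP26} studies approximation near unit amplitude. It proves a lower bound by Taylor truncation and Chebyshev extrapolation, a method that works up to constant factors, and gives a matching construction. We therefore do not claim the order of magnitude at $\eta=0$ as new. Wu \cite{Wu26} determines the asymptotic frontier between degree and normalization for inversion, at each fixed ratio of the rescaled degree to $\log\frac1\eps$. That is a regime of fixed headroom. The construction there uses squared prolate spheroidal functions, and our squared parabolic cylinder functions play a similar role at a single edge. To our knowledge, the function $\Psi$, the constant $c_*$, and their validity for all regular targets in the joint limit are new.

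Numerical methods for the constrained problem are developed in \cite{DLLS26}, and the optimal order for fractional queries is found in \cite{LWTGP26}. Sharp asymptotics for unconstrained approximation are known for the exponential \cite{AA22} and the sign function \cite{EY07}. The sign function has slope zero at its edges, so part (a) does not apply to it.
\end{remark}

To apply Theorem~\ref{thm:main}, we compute the slope $L$ and check regularity at a scale $r$ comparable to $1/L$. We will use that $|\cos z-\cos\theta|\le2|z-\theta|$ when $\theta$ is real and $|z-\theta|\le1$. We start with the function in the separation of \cite{TT23}.

\begin{corollary}\label{cor:exp}
Let $\beta\ge1$ and $\frac1\beta\le\delta\le1$. The least degree of a polynomial $q$ with $\norm{q(y)-e^{\beta y}}_{[-1,0]}\le\eps$ and $\norm{q}_{[0,\delta]}\le1+\eta$ is
\[(1+o(1))\,\beta\sqrt\delta\,\Psi(\eps,\eta)\]
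as $\eps+\eta\to0$, uniformly in $\beta$ and $\delta$. The same holds if the bound is imposed on $[-1,\delta]$.
\end{corollary}
\begin{proof}
Let $a=\frac{1-\delta}{1+\delta}$ and $y=\frac{1+\delta}2(x-a)$, so that $S=[-1,a]$ and $f(x)=e^{\beta y}$. Then $f(a)=1$, $\sqrt{1-a^2}=\frac{2\sqrt\delta}{1+\delta}$, and $L_a=\beta\sqrt\delta$. Take $r=1/L_a$. We have $r\le\sqrt\delta\le\arccos a\le\frac\pi2$, which gives condition (i). If $z$ is within $r$ of $\Sigma$, then
\[
\re\cos z=\cos(\re z)\cosh(\im z)\le\cos(\arccos a-r)+r^2\le a+r\sqrt{1-a^2}+r^2.
\]
Hence $|F(z)|\le\exp(rL_a+\beta r^2)\le e^2$. Apply Theorem~\ref{thm:main} with $K=e^2$.
\end{proof}

Next we treat the negative powers of \cite[Corollary 26]{TT23}, and the additive-error version of uniform amplification (\cite{LC17}, \cite[Theorem 30]{GSLW19}).

\begin{corollary}\label{cor:powers}
Fix $c>0$. As $\eps+\eta\to0$, the following hold uniformly in $\delta\in(0,\frac12]$.
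\begin{enumerate}[label=\textup{(\alph*)}]
\item If $f$ is the even or odd extension of $(\delta/x)^c$ from $[\delta,1]$ to $[-1,-\delta]\cup[\delta,1]$, then $\bdeg_{\eps,\eta}(f)\sim c\sqrt{\delta^{-2}-1}\,\Psi(\eps,\eta)$.
\item If $f(x)=x/\delta$ on $[-\delta,\delta]$, then $\bdeg_{\eps,\eta}(f)\sim\sqrt{\delta^{-2}-1}\,\Psi(\eps,\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The edges are $\pm\delta$. There $|f|=1$, and the slope $L$ is the stated coefficient of $\Psi$. Take $r=\delta/4$. Condition (i) holds, and $\cos z$ is within $\delta/2$ of $S$ whenever $z$ is within $r$ of $\Sigma$. So $F$ extends with modulus at most $2^c$ in (a) and $\frac32$ in (b). Finally $Lr\ge\frac15\min(c,1)$, so Theorem~\ref{thm:main} applies with $K$ depending only on $c$.
\end{proof}

\begin{remark}[From degree to queries]\label{rem:queries}
Suppose $S=-S$ and $f$ is even or odd. Consider circuits that are given an arbitrary block encoding $\mathbf U$ of a square matrix $\mathbf A$ with singular values in $S$. They make $T$ possibly controlled calls to $\mathbf U$ and $\mathbf U^\dagger$, and must block encode some $\mathbf B$ with $\norm{(1+\eta)\mathbf B-f^{\textup{(SV)}}(\mathbf A)}\le\eps$, where $f^{\textup{(SV)}}$ is the singular value transformation. The least possible $T$ equals $\bdeg_{\eps,\eta}(f)$, by a standard argument.

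In one direction, the even or odd part of an optimal $q$ is still feasible. QSVT implements any real even or odd polynomial of degree $d$, bounded by one on $[-1,1]$, with $d$ calls \cite[Corollary 18, Lemma 19]{GSLW19}. In the other direction, we use the polynomial method \cite{BBCMW01}. Run the circuit on $\mathbf U=\left(\begin{smallmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{smallmatrix}\right)$, which encodes the scalar $\cos\theta$. Then $\mathbf B$ is a trigonometric polynomial of degree at most $T$, bounded by one. The even part of $(1+\eta)\re\mathbf B$ is a feasible polynomial in $\cos\theta$.

For example, if the singular values lie in $[\frac1\kappa,1]$ with $\kappa\ge2$, then block encoding $\mathbf A^{-1}/\kappa$ to error $\eps$, with no further subnormalization, takes $(c_*+o(1))\frac{\sqrt{\kappa^2-1}}{\eps\log(1/\eps)}$ queries as $\eps\to0$.
\end{remark}

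\subsection{The largest separation on an interval}\label{ssec:gap}

We now ask which polynomial is hardest to make bounded.

\begin{corollary}\label{cor:gap}
Fix a closed interval $S\subsetneq[-1,1]$ of length $|S|>0$, and let $C_S\defeq\frac2{|S|}\max_a\sqrt{1-a^2}$, where $a$ ranges over its edges. As $\eps+\eta\to0$, uniformly in $n\ge1$,
\[
\max\big\{\bdeg_{\eps,\eta}(p|_S)\;:\;p\in\R[x],\ \deg p\le n,\ \norm{p}_S\le1\big\}=(1+o(1))\,C_S\,n^2\,\Psi(\eps,\eta).
\]
\end{corollary}
\begin{proof}
A polynomial of degree at most $n$ bounded by one on $[-1,1]$ is bounded by $\rho^n$ inside $E_\rho$ (Bernstein's lemma), and its derivative is bounded by $n^2$ on $[-1,1]$ (Markov's inequality). Rescale both facts to $S$. The first, with $\rho=1+\frac1n$, shows that every competing $p$ is $(r_S/n^2,e)$-regular for some $r_S>0$ depending only on $S$. The second shows that its slopes are at most $L=C_Sn^2$. So Theorem~\ref{thm:main}(b) applies with $K$ depending only on $S$. The Chebyshev polynomial $T_n$, rescaled to $S$, has modulus one and slope $L$ at a maximizing edge, and Theorem~\ref{thm:main}(a) applies to it.
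\end{proof}

Suppose an arbitrary $f:S\to[-1,1]$ has an unconstrained $\eps$-approximation $p$ of degree $n$. Then $p/(1+\eps)$ is bounded by one on $S$ and is $2\eps$-close to $f$. Therefore
\[\bdeg_{3\eps,\eta}(f)\le(1+o(1))\,C_Sn^2\,\Psi(\eps,\eta).\]
For fixed $S$ and fixed small $\eps$, this is $O(n^2)$ even with $\eta=0$, which matches the separation of \cite{TT23}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{quotation}
\textit{It has been written that the shortest and best way between two truths of the real domain often passes through the imaginary one.}\hfill---Hadamard, \cite{Had45}
\end{quotation}

\subsection{Reduction to entire functions}

Let $\B_\sigma$ be the set of entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. If $q$ is a real polynomial of degree $d$, then $q\circ\cos\in\B_d$. The type of a product is at most the sum of the types. We recall two further properties.

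\begin{fact}[{\cite[Chapter 6]{Boa54}}]\label{fact:type}
Every $Q\in\B_\sigma$ satisfies $|Q(z)|\le\norm{Q}_\R\,e^{\sigma|\im z|}$. If $Q$ is also $2\pi$-periodic, it is a trigonometric polynomial of degree at most $\sigma$.
\end{fact}

By Montel's theorem, a uniformly bounded sequence in $\B_\sigma$ thus has a subsequence converging locally uniformly to a member of $\B_\sigma$. This lets us ignore periodicity in our construction.

\begin{lemma}\label{lem:transfer}
Let $h_-,h_+:\R\to\R$ be bounded, even and $2\pi$-periodic. If some $Q\in\B_\sigma$ satisfies $h_-\le Q\le h_+$, then so does $q\circ\cos$ for a real polynomial $q$ of degree at most $\sigma$.
\end{lemma}
\begin{proof}
The averages $\frac1N\sum_{j=1}^NQ(\theta+2\pi j)$ satisfy the same inequalities. A subsequential limit is periodic, so its even part is a cosine polynomial of degree at most $\sigma$.
\end{proof}

In the two proofs below, we change the angular variable from $\theta$ to $\theta/r$. This multiplies both types and slopes by $r$, so we may take $r=1$ and $L\ge1/K$, and work with types in place of degrees. Near an endpoint of $\Sigma$, we write $x$ for the signed distance from it, with $x>0$ outside $\Sigma$, and we write $F$ for the continuation from the adjacent component. Cauchy's estimates give
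\begin{equation}\label{eq:taylor}
|F'(0)|\le K,\qquad|F(x)-F(0)-F'(0)x|\le2Kx^2\quad\text{for }|x|\le\tfrac12.
\end{equation}
We fix $\gamma\in(\frac12,1)$, to be chosen close to one in terms of $\xi$. All asymptotic notation in these proofs refers to $\tau\to0$, with constants and rates depending only on $K$ and $\gamma$. Note that $k\to\infty$, since $\eps\le\tau$.

\subsection{The lower bound}

The following lemma limits how quickly the error can grow past an edge. To get $\cosh$ in place of $\exp$, which is needed for the constant $c_*$, we compose with the Green function of $[-1,1]$. This device is familiar from the theory of Chebyshev polynomials of real sets; see \cite{CSZ17}.

\begin{lemma}[Extrapolation]\label{lem:extrap}
Let $\sigma>0$ and $B\ge1\ge\eps$. Let $g$ be analytic in the open unit disk, with $|g(z)|\le Be^{\sigma|\im z|}$ there and $g(x)\in[-\eps,\eps]$ for $x\in(-1,0]$. Put $k'\defeq\log\frac{3B}\eps$ and $H\defeq\frac{2k'}{\pi\sigma}$. Then for $0<x<\min(1,H)$,
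\[
|g(x)|\le\eps\cosh\Big(k'\,w\big(\sqrt{x/H}\big)+\tfrac4\pi k'\arctan\sqrt x\Big).
\]
\end{lemma}
\begin{proof}
For $\zeta\in\C$, let $\mathcal G(\zeta)=\log\rho$, where $\rho\ge1$ is determined by $\zeta\in E_\rho$. This function is continuous and subharmonic, vanishes on $[-1,1]$, and satisfies $\mathcal G(\zeta)\le\log(2|\zeta|+1)$ and $|\zeta|\le\cosh\mathcal G(\zeta)$. So $v\defeq\mathcal G(g/\eps)$ is subharmonic in the disk, vanishes on $(-1,0]$, and satisfies $v(z)\le k'+\sigma|\im z|$.

We compare $v$ with two harmonic functions. On $\Omega\defeq\C\setminus((-\infty,0]\cup[H,\infty))$, let
\[
U(z)\defeq\sigma\re\int_0^z\sqrt{H/t-1}\,dt,
\]
with the principal square root. It extends continuously to $\C$. Substituting $t=Hs^2$ shows that $U(x)=k'w(\sqrt{x/H})$ on $[0,H]$. The integrand is imaginary along both slits, so $U=0$ on $(-\infty,0]$ and $U=k'$ on $[H,\infty)$. In the upper half-plane the integrand is $-\imath+O(1/|t|)$ at infinity. Thus $U(z)-\sigma\im z$ is harmonic there, grows at most logarithmically, and is nonnegative on $\R$. By the Phragm\'en--Lindel\"of principle and symmetry, $U(z)\ge\sigma|\im z|$ everywhere.

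The second function is $\omega(z)\defeq\frac4\pi\re\arctan\sqrt z$. It is harmonic on the disk slit along $(-1,0]$, takes values in $[0,1]$, and tends to $1$ at every point of the unit circle other than $-1$.

Now $v-U-k'\omega$ is subharmonic and bounded above on $\Omega\cap\{|z|<1\}$. Its upper limit is at most zero at each boundary point other than $-1$. Indeed, on the left slit $v=0$, on the right slit $v\le k'=U$, and near the circle $v\le k'+U$ while $\omega\to1$. The extended maximum principle allows finitely many exceptional boundary points for a subharmonic function bounded above on a bounded domain \cite[Section 3.6]{Ran95}. Hence $v\le U+k'\omega$, and the claim follows from $|g|\le\eps\cosh v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $L=L_a$ and, after changing signs, $F(0)=1$ at an endpoint corresponding to $a$. Since $F\le1$ on $[-1,0]$, we have $F'(0)=L$. Let $\sigma\defeq\gamma^3L\Psi$. Suppose some $Q\in\B_\sigma$ has $|Q-F|\le\eps$ on $\Sigma$ and $|Q|\le1+\eta$ off $\Sigma$. Then $\norm Q_\R\le2$, so Lemma~\ref{lem:extrap} applies to $g=F-Q$ with $B=K+2$. Here $k\le k'=k+O(1)$, and by Lemma~\ref{lem:psi}(a),
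\[
H=\frac{k'}k\cdot\frac{\mu}{\gamma^3L}=o(1).
\]
Let $s$ attain the minimum defining $\mu$, and take $x=\gamma^2s^2H$. This point lies outside $\Sigma$. By \eqref{eq:shrink} and $s\le w(s)$, for small $\tau$ the argument of $\cosh$ in Lemma~\ref{lem:extrap} is at most
\[
k'\Big(w(\gamma s)+\tfrac4\pi s\sqrt H\Big)\le k'\Big(1-c_\gamma+\tfrac4\pi\sqrt H\Big)w(s)\le k\,w(s).
\]
Therefore
\[
F(x)-1=(Q(x)-1)+g(x)\le\eta+\eps\cosh(k\,w(s))=\mu s^2.
\]
On the other hand, \eqref{eq:taylor} gives $F(x)-1\ge(1-o(1))Lx\ge(1-o(1))\mu s^2/\gamma$. This is a contradiction for small $\tau$. Choosing $\gamma^3\ge1-\xi$ finishes the proof.
\end{proof}

\subsection{The upper bound}\label{ssec:upper}

Our construction has three ingredients. The first is a cutoff, for which we use the classical theorem of Favard, Akhiezer and Krein.

\begin{fact}[{\cite[Chapter V]{Akh56}}]\label{fact:favard}
Let $j\ge1$, and let $h:\R\to\R$ be bounded with $h^{(j-1)}$ Lipschitz. For every $\sigma>0$ there is $P\in\B_\sigma$ with $\norm{h-P}_\R\le\frac\pi2\sigma^{-j}\norm{h^{(j)}}_\infty$.
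\end{fact}

\begin{lemma}[Cutoff]\label{lem:cutoff}
Let $\Sigma\subset\R$ be a union of closed intervals at mutual distance at least $1$. Let $F:\Sigma\to\R$ extend analytically from each interval to its $1$-neighborhood, with modulus at most $K$. For $R\in(0,\frac13]$ and an integer $j\ge1$, there are $\chi:\R\to[0,1]$ and $P\in\B_{9j/R}$ such that $\chi=1$ on $\Sigma$, $\chi=0$ at distance at least $R$ from $\Sigma$, and $\norm{P-\chi F}_\R\le2Ke^{-j}$. The function $\chi$ shares the translation and reflection symmetries of $\Sigma$.
\end{lemma}
\begin{proof}
We use a standard iterated convolution \cite[Section 1.3]{Hor83}. Let $\chi$ be the indicator of the $\frac R2$-neighborhood of $\Sigma$, convolved with $j$ copies of the uniform density on $[-\frac R{2j},\frac R{2j}]$. Then $|\chi^{(i)}|\le(2j/R)^i$ for $i\le j$. On the support of $\chi$, Cauchy's estimates give $|F^{(i)}|\le K\,i!\,(3/2)^i\le K(j/R)^i$. By Leibniz's rule, $|(\chi F)^{(j)}|\le K(3j/R)^j$. Now apply Fact~\ref{fact:favard}.
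\end{proof}

The second ingredient is a function that grows as fast as Lemma~\ref{lem:extrap} allows. The third is a monotone step built from it. We prove both lemmas in Appendix~\ref{app:weber}.

\begin{lemma}[Fast growth]\label{lem:weber}
For $m\ge4$ there is $W_m\in\B_{2m/\pi}$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $W_m(t)\le1$ and $2W_m(t)-1\ge\frac12m^2t$ for $t\le0$;
\item $2W_m(s^2)-1\ge\cosh(m\,w(s))$ for $s\in[0,1]$;
\item $0\le W_m(t)\le Cm^2e^m$ for all $t\in\R$, where $C$ is a universal constant.
\end{enumerate}
\end{lemma}

\begin{lemma}[Step]\label{lem:step}
Fix $\gamma\in(0,1)$. As $k\to\infty$, there is a nondecreasing $\Xi:\R\to[0,1]$ with $\Xi(0)=o(e^{-k})$ and $\Xi(1)\ge\frac12$, which lies in $\B_\sigma$ for $\sigma=(1+o(1))\frac{2k}{\pi\gamma}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\textit{Parameters.} Let $m\defeq k-\sqrt k$. For small $\tau$, \eqref{eq:shrink} gives $m\,w(s)\ge k\,w(\gamma s)$, and hence $\gamma^2\mu\le\mu_m\le\mu$. Also $\mu_m\ge\frac12\eps m^2$, since $\cosh v\ge\frac12v^2$ and $w(s)\ge s$. Define
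\[
G\defeq2W_m-1,\qquad H\defeq\frac{\gamma\mu_m}L,\qquad R\defeq\tau^{2/3}.
\]
Then $R^2=o(\tau)$, and $H=o(R)$ by Lemma~\ref{lem:psi}(a). By Lemma~\ref{lem:weber}, we have $|G|\le1$ on $(-\infty,0]$ and $\eps\norm G_\R=o(1)$. Parts (a) and (b) of that lemma give $\mu_mt\le\eta+\eps G(t)$ for $t\le0$ and for $t\in[0,1]$, respectively. Equivalently,
\begin{equation}\label{eq:cancel}
Lx-\gamma\eps\,G(x/H)\le\gamma\eta\quad\text{for all }x\le H.
\end{equation}

\textit{The correction at one endpoint.} Call an endpoint of $\Sigma$ \emph{critical} if $|F|>1-\frac1K$ there. For the $i$th critical endpoint, let $x_i$ be its local coordinate and $\varsigma_i$ the sign of $F$ there. Let $\ell_i\le L$ be the derivative of $\varsigma_iF$ with respect to $x_i$ at the endpoint, and let $\nu_i\defeq\max(\ell_i,0)/L\in[0,1]$. Define
\[
g_i(x)\defeq\nu_i\gamma\eps\,G(x/H)+\tfrac12\,\Xi(x/H).
\]
For small $\tau$ we have $|g_i|\le1$ on $\R$, and $|g_i|\le\gamma\eps+o(\eps)$ on $(-\infty,0]$. We claim that
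\begin{equation}\label{eq:local}
\varsigma_iF-g_i(x_i)\le1+\gamma\eta+O(R^2)\quad\text{whenever }|x_i|\le2R.
\end{equation}
If $x_i\le H$ and $\ell_i\ge0$, then by \eqref{eq:taylor} the left side is at most $1+\nu_i(Lx_i-\gamma\eps G(x_i/H))+O(R^2)$, and we use \eqref{eq:cancel}. If $x_i\le H$ and $\ell_i<0$, then $g_i\ge0$. In this case $\varsigma_iF\le1$ for $x_i\le0$ by assumption, and $\varsigma_iF\le1+O(R^2)$ for $x_i>0$ by \eqref{eq:taylor}. If $x_i>H$, then $g_i(x_i)\ge\frac14-o(1)$ while $\varsigma_iF\le1+O(R)$. This proves \eqref{eq:local}.

\textit{Gluing.} Apply Lemma~\ref{lem:cutoff} twice with $j=\lceil\log(2K/\eps^2)\rceil$. Applied to $F$ on $\Sigma$, it gives a cutoff $\chi$ and a function $P$ with $\norm{P-\chi F}_\R\le\eps^2$. Applied to the constant $1$ on $[-R,R]$, it gives a cutoff $\psi$ and a function $\Pi$ with $\norm{\Pi-\psi}_\R\le\eps^2$. Both $P$ and $\Pi$ have type $O(k/R)$. Set
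\begin{align*}
Q&\defeq P-\sum_i\varsigma_i\,\Pi(x_i)\sinc^2(x_i)\,g_i(x_i),\\
Q_0&\defeq\chi F-\sum_i\varsigma_i\,\psi(x_i)\sinc^2(x_i)\,g_i(x_i).
\end{align*}
The endpoints are $1$-separated, so $\sum_i\sinc^2(x_i)=O(1)$ on $\R$. Thus the sums converge, their partial sums are uniformly bounded, and $\norm{Q-Q_0}_\R=O(\eps^2)$. By the compactness noted after Fact~\ref{fact:type}, $Q\in\B_\sigma$ with
\begin{equation}\label{eq:type}
\sigma=(1+o(1))\frac{2k}{\pi\gamma H}+O\Big(\frac kR\Big)\le(1+o(1))\,\gamma^{-4}L\Psi.
\end{equation}
The last step uses $H=o(R)$ and $H\ge\gamma^3\mu/L$.

\textit{Checking the constraints.} The windows $|x_i|\le2R$ are disjoint, and the $i$th summand of $Q_0$ vanishes outside its own window. On $\Sigma$, this gives $|Q_0-F|\le\gamma\eps+o(\eps)$. Outside all windows, $|Q_0|=|\chi F|\le1$, because $|F|\le1-\frac1K+O(R)$ within distance $R$ of a noncritical endpoint. Inside the $i$th window $\varsigma_iF>0$, so $\varsigma_iQ_0\ge-\norm{g_i}_\R\ge-1$. For the upper bound, we split the window into three parts.
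\begin{itemize}
\item For $-2R\le x_i\le0$, the value $\varsigma_iQ_0$ is a convex combination of $\varsigma_iF\le1$ and $\varsigma_iF-g_i(x_i)$.
\item For $0\le x_i\le R$, we have $\psi(x_i)\sinc^2(x_i)=1-O(R^2)$, so $\varsigma_iQ_0\le\varsigma_iF-g_i(x_i)+O(R^2)$.
\item For $R\le x_i\le2R$, we have $\chi=0$, so $|Q_0|\le1$.
\end{itemize}
With \eqref{eq:local} and $R^2=o(\tau)$, we conclude that
\[
\norm Q_\R\le1+\gamma\eta+o(\tau),\qquad\norm{Q-F}_\Sigma\le\gamma\eps+o(\eps).
\]
Finally, multiply $Q$ by $1-\frac{1-\gamma}2\eps$. For small $\tau$, the error on $\Sigma$ becomes at most $\frac{1+\gamma}2\eps+o(\eps)\le\eps$, and the norm on $\R$ becomes at most $1+\eta-\frac{1-\gamma}2\tau+o(\tau)\le1+\eta$. After undoing the rescaling, Lemma~\ref{lem:transfer} yields a polynomial with the same guarantees. Choosing $\gamma^{-4}<1+\xi$ in \eqref{eq:type} gives the claimed degree.
\end{proof}

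\subsection{Two consequences at fixed headroom}\label{ssec:fixed}

Theorem 21 of \cite{TT23} has degree $O(\frac b\delta\log\frac b{\delta\eps})$. Remark 22 there attributes the extra $\log\frac b\delta$ to assuming only a bound on the function, with no summability condition on its Taylor coefficients. Lemma~\ref{lem:cutoff} removes this term under the same assumption.

\begin{corollary}
Let $f$ be analytic and bounded by $M$ inside $E_{1+\alpha}$. Let $0<\delta\le\frac1{24}\min(1,\alpha^2)$, $b>1$ and $\eps\in(0,1)$. There is a polynomial $q$ of degree $O(\frac b\delta\log\frac2\eps)$ such that, for real $x$, we have $|q-f|\le M\eps$ when $|x|\le1$, $|q|\le M$ when $|x|\le1+\delta$, and $|q|\le M\eps$ when $1+\delta\le|x|\le b$.
\end{corollary}
\begin{proof}
We may assume $M=1$, $\alpha\le1$ and $b\ge2$. The real and imaginary parts of $f(bx)$ on $[-\frac1b,\frac1b]$ are $(r,1)$-regular for $r=\frac{\alpha^2}{8b}$. Rescale by $r$, apply Lemma~\ref{lem:cutoff} to each part with $R=\frac\delta{br}\le\frac13$ and the same $\chi$, and then apply Lemma~\ref{lem:transfer}. This gives $q_0$ of the stated degree such that $q_0(b\cos\theta)$ is $\frac\eps2$-close to $\chi(\theta)f(b\cos\theta)$. The latter function is bounded by one, equals $f(b\cos\theta)$ when $|b\cos\theta|\le1$, and vanishes when $|b\cos\theta|\ge1+\delta$. Take $q=q_0/(1+\frac\eps2)$.
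\end{proof}

For the exponential with constant headroom, \cite[Corollary 23]{TT23} gives degree $O(\beta\log\frac\beta\eps)$. Lemma~\ref{lem:extrap} shows that the product of $\beta$ and $\log\frac1\eps$ is necessary.

\begin{corollary}
Fix $\eta>0$, and let $f(x)=e^{\beta x}$ on $[-1,0]$ with $\beta\ge4\log(2+\eta)$. For all $\eps$ below a threshold depending only on $\eta$, we have $\bdeg_{\eps,\eta}(f)=\Theta_\eta(\beta\log\frac1\eps)$.
\end{corollary}
\begin{proof}
For the upper bound, decrease $\eta$ to a small constant and use Corollary~\ref{cor:exp} with $\Psi\le\frac{2k}{\pi\eta}$. For the lower bound, let $q$ be feasible of degree $d$; for small $\eps$ it is not constant. Put $r=\frac4\beta\log(2+\eta)\le1$ and $g(z)=e^{\beta\sin rz}-q(\sin rz)$. Lemma~\ref{lem:extrap} applies with $\sigma=rd$ and $B=O_\eta(1)$. Since $\sin\frac r2\ge\frac r4$, we have $g(\frac12)\ge1$. If $H\ge100$, the lemma would give $1\le\eps e^{0.9k'}$, which is false for small $\eps$. So $H<100$, that is, $d>\frac{k'}{50\pi r}$.
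\end{proof}

\appendix

\section{Asymptotics of the tradeoff function}\label{app:psi}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
(a) Let $\ell=\log(e\tau/\eps)$, so $1\le\ell\le k$. Taking $s=\frac{\pi\ell}{4k}$ gives $\eps\cosh(k\,w(s))\le\eps e^\ell=e\tau$, so $\mu=O(\tau k^2/\ell^2)$. For the reverse bound, we claim that
\[\eta+\eps\cosh v\ge\frac{\tau v^2}{8\ell^2}\quad\text{for all }v\ge0.\]
When $v\le2\ell$, the left side is at least $\tau$. When $v\ge2\ell$, it is at least $\tau e^{v-\ell}\ge\tau e^{v/2}\ge\tau v^2/8$. Using $w(s)\ge s$ and $v=ks$, we get $\mu\eqsim\tau k^2/\ell^2$, which is the claim about $\Psi$. The bound on $\mu$ follows from $k=\ell-1+\log\frac1\tau\le\ell\log\frac1\tau$.

(b) Substituting $s=\frac{\pi v}{4k}$ gives
\[
\Psi=\frac\pi{8\eps k}\max_{0\le v\le4k/\pi}\frac{v^2}{\eta/\eps+\cosh\big(k\,w(\frac{\pi v}{4k})\big)}.
\]
The argument of $\cosh$ converges to $v$ uniformly on bounded sets. It is always at least $\frac\pi4v$, so the ratio is uniformly small for large $v$. Hence the maxima converge.

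(c) Fix $\gamma\in(0,1)$. At $s=\gamma s_*$, \eqref{eq:shrink} gives $\eps\cosh(k\,w(s))\le\eps(\eta/\eps)^{1-c_\gamma}=o(\eta)$. So $\mu\le(1+o(1))\eta/(\gamma s_*)^2$. For the reverse bound, every $s\le s_*/\gamma$ gives a ratio of at least $\gamma^2\eta/s_*^2$ in the definition of $\mu$. If $s_*/\gamma<s\le1$, put $u=w(s)/w(s_*)$. Then $u\ge1+c_\gamma$ by \eqref{eq:shrink}, and $s/s_*\le\frac4\pi u$. Once $\eta/\eps$ is large enough in terms of $\gamma$,
\[
\eps\cosh(k\,w(s))\ge\frac\eta2\Big(\frac\eta\eps\Big)^{u-1}\ge\eta\Big(\frac{4u}\pi\Big)^2\ge\eta\,\frac{s^2}{s_*^2}.
\]
Thus $\mu\ge\gamma^2\eta/s_*^2$. Letting $\gamma\to1$ shows $\mu\sim\eta/s_*^2$.
\end{proof}

\section{Deferred proofs from Section~\ref{ssec:upper}}\label{app:weber}

\begin{proof}[Proof of Lemma~\ref{lem:weber}]
Let $\lambda=2m/\pi$, and let $Y$ solve the parabolic cylinder equation
\[
Y''(s)=\lambda^2(1-s^2)\,Y(s),\qquad Y(0)=1,\quad Y'(0)=0.
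\]
This solution is entire and even, so $Y(s)=\sum_jc_js^{2j}$ with real coefficients. We define $W_m(t)\defeq(\sum_jc_jt^j)^2$. It is nonnegative on $\R$ and satisfies $W_m(s^2)=Y(s)^2$.

\textit{Type.} The equation gives $(2j+2)(2j+1)c_{j+1}=\lambda^2(c_j-c_{j-1})$ for $j\ge1$. So $d_j\defeq j!\,|c_j|$ satisfies $d_{j+1}\le\frac{\lambda^2}4(d_{j-1}+d_j/j)$. For any $\rho>\lambda/2$, induction from a large index gives $d_j=O(\rho^j)$. Hence $\sum_jc_jt^j$ has type at most $\lambda/2$, and $W_m$ has type at most $\lambda=2m/\pi$. Boundedness on $\R$ is part (c).

We will twice use Sonin's observation \cite[Section 7.31]{Sze75}. If $y''=-Vy$ with $V$ positive and increasing, then $y^2+(y')^2/V$ is nonincreasing, since its derivative is $-V'(y')^2/V^2$.

\textit{Part (a).} The real function $Z(u)=Y(\imath u)$ solves $Z''=-\lambda^2(1+u^2)Z$. By Sonin's observation, $|Z|\le1$ for $u\ge0$, so $W_m(-u^2)=Z(u)^2\le1$. If $u^2\ge2/m^2$, then $2Z^2-1\ge-1\ge-\frac12m^2u^2$. Otherwise $u^2\le\frac18$, and integrating the equation twice gives $Z(u)\ge1-\frac12\lambda^2(1+u^2)u^2$. Therefore
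\[
2Z^2-1\ge4Z-3\ge1-\tfrac8{\pi^2}\cdot\tfrac98\,m^2u^2\ge1-m^2u^2\ge-\tfrac12m^2u^2.
\]

\textit{Part (b).} On $[0,1]$, the equation shows that $Y$ is convex, with $Y\ge1$ and $Y'\ge0$. Let
\[X(s)\defeq\cosh\Big(\lambda\int_0^s\sqrt{1-y^2}\,dy\Big)=\cosh\big(\tfrac m2w(s)\big).\]
Since $\sqrt{1-s^2}$ decreases, $X''\le\lambda^2(1-s^2)X$ on $[0,1)$. So the Wronskian $Y'X-YX'$ is nondecreasing, and it vanishes at $0$. Thus $Y/X$ is nondecreasing and $Y\ge X$. This gives $2Y^2-1\ge2X^2-1=\cosh(m\,w(s))$.

\textit{Part (c).} Part (a) covers $t\le0$. On $[0,1]$, let $\Lambda(s)=1+\lambda\sqrt{1-s^2}$. It is decreasing and $\Lambda^2\ge\lambda^2(1-s^2)$, so $(Y'+\Lambda Y)'\le\Lambda(Y'+\Lambda Y)$. Integrating,
\[
Y'+Y\le Y'+\Lambda Y\le(1+\lambda)\,e^{1+m/2}\quad\text{on }[0,1].
\]
For $s\ge1$ we have $Y''=-VY$ with $V=\lambda^2(s^2-1)$. The value $V=1$ is reached at some $s_1<2$. On $[1,s_1]$, the derivative of $Y^2+(Y')^2$ is $2(1-V)YY'\le Y^2+(Y')^2$, so this quantity grows by a factor of at most $e$. Beyond $s_1$, Sonin's observation applies. Altogether $Y^2\le e^3(1+\lambda)^2e^m$ for all $s\ge0$.
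\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $m=k+\sqrt k$ and $j=\lceil\sqrt k\rceil$, and define
\[
h(t)\defeq W_m(t)\sinc^{2j}(t-1),\qquad I\defeq\int_\R h,\qquad\Xi(t)\defeq\frac1I\int_{-\infty}^{t/\gamma}h.
\]
Since $h\ge0$, the function $\Xi$ is nondecreasing with values in $[0,1]$. Its type is at most $\frac1\gamma(\frac{2m}\pi+2j)=(1+o(1))\frac{2k}{\pi\gamma}$.

For $t\in[1-\frac1m,1]$ we have $w(\sqrt t)\ge1-\frac1m$, so Lemma~\ref{lem:weber}(b) gives $W_m(t)\ge\frac14e^{m-1}$. The factor $\sinc^{2j}(t-1)$ is at least $\frac12$ there, so $I=\Omega(e^m/m)$. By Lemma~\ref{lem:weber}(a), $\int_{-\infty}^0h\le\int_\R\sinc^2=\pi$. Hence $\Xi(0)=O(me^{-m})=o(e^{-k})$.

Finally, let $\vartheta<1$ be the supremum of $|\sinc|$ on $[\frac1\gamma-1,\infty)$. By Lemma~\ref{lem:weber}(c),
\[
1-\Xi(1)=\frac1I\int_{1/\gamma}^\infty h=O(m^3\vartheta^{2j-2})=o(1).\qedhere
\]
\end{proof}

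\end{document}
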